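\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RA}{\operatorname{RA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\title{Adaptive Sentencing Prediction with Optimal Accuracy\\ under Parameter Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For sentence lengths generated by a saturated regression model whose $p$ parameters drift at average speed $\xi$, Jin, Zheng and Guo guaranteed a relative accuracy of $1-O(\sigma_w+\xi^{1/2})$, where $\sigma_w$ is the noise level. We determine the optimal form of this guarantee in three steps. First, we introduce a tuning-free predictor, built from trimmed means of perturbed leaders, whose accuracy is $1-O(\sigma_w+\sqrt p\,\xi)$. On every bounded data sequence it trails the known-parameter predictor by $O(\sqrt{r\kappa}+\kappa)$, where $r$ is that predictor's error and $\kappa\asymp\sqrt p\,\xi$. Second, we prove faster rates under a margin condition. For Gaussian noise whose standard deviation $\sigma$ is at most the minimum sentence, the distance to the best possible accuracy is $O(\sigma^{1/3}\kappa^{2/3}+\kappa)$. Third, we show that these bounds are optimal up to universal constants, jointly in noise, drift and dimension, and that the error $\xi^{1/2}$ is unavoidable for the original momentum LMS algorithm. No independence, stationarity or excitation is assumed.
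\end{abstract}

\section{Introduction}

A sentencing predictor has to respect statutory ranges and keep up with changing judicial practice. Building on the saturated model of Wang et al.\ \cite{wang}, Jin, Zheng and Guo \cite{jin} expressed both requirements through a saturated regression with time-varying parameters. Their main theorem states that the relative accuracy of a momentum least mean squares (MLMS) predictor satisfies
\begin{equation}\label{old}
\limsup_{T\to\infty}\RA(T)\ge 1-\frac{\mathcal C(\sigma_w+\xi^{1/2})}{c}\quad\text{a.s.}
\end{equation}
Here $\sigma_w$ is the noise level, $\xi$ the average drift, $c$ a lower bound on the sentences, and $\mathcal C$ an unspecified constant. This leaves three questions.

Firstly, is the exponent of $\xi$ right? The later mean-square analysis of MLMS for linear models \cite{jin2} again gives absolute error $O(\xi^{1/2})$ at zero noise. So does the general theory of dynamic regret for convex losses \cite{ader}. The sentencing predictors of Zheng and Guo \cite{zheng} and Dai et al.\ \cite{dai} are analyzed for a constant parameter. Bounds that improve when the noise is small are known for contextual search \cite{pps} and for general convex losses \cite{sakaue}. Closest to our method is Sellke's functional Steiner point \cite{sellke}. For nonnegative convex Lipschitz losses, his competitive ratio already implies an error bound linear in the drift, with a dimension factor of order $\min\{p,\sqrt{p\log T}\}$. However, this factor is $p$ in the long run, and the error of a saturated predictor is not convex in the parameter.

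Secondly, how close can one come to the best accuracy available with known parameters? Because $\mathcal C$ multiplies $\sigma_w$, the bound \eqref{old} leaves a gap even as $\xi\to0$. For exp-concave losses, the work of Baby and Wang \cite{baby}, Zhang et al.\ \cite{zzs} and Li et al.\ \cite{li} has led to an average excess loss of order $p^{1/3}\xi^{2/3}$, up to powers of $\log T$. The relative error is not exp-concave, and those logarithms diverge in the limit taken in \eqref{old}.

Thirdly, what does the drift necessarily cost? The accuracy limit studied in \cite{jin} accounts for the noise only. The role of the dimension also matters, since $p$ grows exponentially with the number of conviction-related features.

Our contributions answer these questions.
\begin{itemize}
\item We design a Trimmed Perturbed Leader (TPL) predictor. For it, \eqref{old} holds with $\xi$ in place of $\xi^{1/2}$, with $\liminf$ in place of $\limsup$, and with explicit constants. This follows from a deterministic comparison with the known-parameter predictor, which needs no noise model and no bounded parameter set.
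\item We bound the distance from TPL to the best possible accuracy under a margin condition. The result covers both Gaussian noise models fitted in \cite{jin}.
\item We prove lower bounds for all adaptive predictors that match these rates up to universal constants. We also show that the exponent in \eqref{old} cannot be improved for MLMS itself.
\end{itemize}

Several ingredients are borrowed. Averaging the conjugate of a work function over a ball is Sellke's potential \cite{sellke}. Perturbed leaders are classical \cite{kv}, and Agarwal et al.\ \cite{agh} and Suggala and Netrapalli \cite{sn} used their monotonicity to handle nonconvex losses. The margin condition is modeled on that of Mammen and Tsybakov \cite{mt}. The lower bounds use the standard device of redrawing hidden bits in blocks \cite{bgz,li}. The new step is to compare successive leaders at each sentence level separately and to trim their distribution. This gives the factor $\sqrt p$ without a logarithm, and it gives the fast rates without curvature.

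Section~\ref{sec2} contains the model, the algorithm and the main theorems. Section~\ref{sec3} gives the lower bounds, and Section~\ref{sec4} concludes. Proofs are in the appendices.

\section{Sentence Length Prediction under Drift}\label{sec2}

We recall the model, construct the predictor, and then state its guarantees.

\subsection{Saturated Sentencing Model}

After its products are expanded, the mechanistic model of \cite{jin} reads
\begin{equation}\label{model}
y_{k+1}=S_k(\varphi_k^\top\theta_k+\varepsilon_{k+1}),\qquad S_k(x)=\min\{U_k,\max\{L_k,x\}\},\qquad k\ge1.
\end{equation}
The features $\varphi_k\in\R^p$ and the statutory range $[L_k,U_k]$ are seen before the sentence $y_{k+1}$ is predicted. The parameter $\theta_k$ and the noise $\varepsilon_{k+1}$ are hidden. Predictions $\hat y_{k+1}$ are scored by
\[
\RA(T)=1-\frac1T\sum_{k=1}^T\ell_k(\hat y_{k+1}),\qquad \ell_k(a)=\frac{|y_{k+1}-a|}{y_{k+1}}.
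\]
Clipping a prediction to $[L_k,U_k]$ never increases its loss, so we take all predictions in this interval.

\subsection{Algorithm Design}

\textbf{Notations and Assumptions}

\noindent The norm $\|\cdot\|$ is Euclidean and $x_+=\max\{x,0\}$. We put $\theta_0=0$ and $P_T=\sum_{k=1}^T\|\theta_k-\theta_{k-1}\|$. In probabilistic statements, $\varphi_k,\theta_k,L_k,U_k,y_k$ and the links $m_k$ below are adapted to a filtration $\{\mathcal F_k\}$, and $\E_k=\E[\,\cdot\mid\mathcal F_k]$.

\begin{assumption}\label{A1}
For some $B>0$ and $\xi\ge0$, we have $\sup_k\|\varphi_k\|\le B$ and $\limsup_{T\to\infty}P_T/T\le\xi$.
\end{assumption}

\begin{assumption}\label{A2}
There are constants $c,M$ with $0<c\le L_k<U_k\le M$ for all $k$.
\end{assumption}

\begin{assumption}\label{A3}
At time $k$ the predictor is given a nondecreasing, $\Lambda$-Lipschitz \emph{link} $m_k:\R\to[L_k,U_k]$, where $\Lambda>0$.
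\end{assumption}

The link only selects the known-parameter predictor $m_k(\varphi_k^\top\theta_k)$ with which we compete. We write $\RA^\circ(T)$ for the accuracy of that predictor. The choice $m_k=S_k$ is always available. In \cite{jin} the function $G_k(x)=\E_k[S_k(x+\varepsilon_{k+1})]$ is assumed known, and it is also a link. Both have $\Lambda=1$. Our bounds are expressed through
\[
\Gamma=\frac{\sqrt{2p+16}\,\Lambda B}{c},\qquad \kappa=\Gamma\xi .
\]

One more assumption is used only for the fast rates. Let
\[
R_k(a)=\E_k\ell_k(a),\qquad R_k^*=\min_aR_k(a),\qquad \RA^*(T)=1-\frac1T\sum_{k=1}^TR_k^* .
\]
For a sentence level $u\in[L_k,U_k)$, define
\[
J_k^+(u)=\E_k\frac{\1\{y_{k+1}>u\}}{y_{k+1}},\qquad J_k^-(u)=\E_k\frac{\1\{y_{k+1}\le u\}}{y_{k+1}},
\]
\[
b_k=\min\{J_k^+,J_k^-\},\qquad g_k=|J_k^+-J_k^-|,\qquad \gamma_k=\frac{g_k}{2b_k+g_k}\in[0,1].
\]
All integrals in $u$ are over $[L_k,U_k)$. The margin $\gamma_k(u)$ measures how clear it is on which side of $u$ the sentence will fall.

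\begin{assumption}\label{A4}
The value $m_k(\varphi_k^\top\theta_k)$ minimizes $R_k$. There are constants $s>0$ and $\alpha\in[0,2]$ such that, almost surely,
\[
\int b_k(u)\1\{\gamma_k(u)\le t\}\,du\le s\,t^\alpha\qquad\text{for all }t>0\text{ and }k\ge1 .
\]
\end{assumption}

We shall see that $R_k^*=\int b_k\,du$, so for $\alpha=0$ the inequality says only that $R_k^*\le s$.

\medskip\noindent\textbf{The Trimmed Perturbed Leader Algorithm}

\noindent Let $V\in\R^p$ be an auxiliary random vector with density $\rho(v)\propto(1-\|v\|^2)_+^4$. We write $\mathbb P_V$ and $\E_V$ for integration over $V$ with the data held fixed. For $\delta\in(0,1/2)$ put
\[
\psi(t)=\min\Big\{1,\frac{(t-\delta)_+}{1-2\delta}\Big\},\qquad t\in[0,1].
\]

\begin{algorithm}[H]
\caption{Trimmed Perturbed Leader with fixed tuning}\label{alg}
\textbf{Input:} trimming level $\delta\in(0,1/2)$; movement price $\lambda>0$.
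\begin{algorithmic}[1]
\STATE Initialize $W_1(\theta)=\lambda\|\theta\|$.
\FOR{$k=1,2,\dots$}
\STATE Form the leaders $\hat\theta_k(v)=\arg\min_\theta\{W_k(\theta)-\lambda v^\top\theta\}$ for $\|v\|<1$.
\STATE Set $A_k(v)=m_k(\varphi_k^\top\hat\theta_k(v))$ and $F_k(u)=\mathbb P_V(A_k(V)>u)$.
\STATE Predict $\hat y_{k+1}=L_k+\int\psi(F_k(u))\,du$.
\STATE Observe $y_{k+1}$, set $h_k(z)=\ell_k(m_k(z))$, and update
\[
W_{k+1}(\theta)=\min_{\theta'}\{W_k(\theta')+h_k(\varphi_k^\top\theta')+\lambda\|\theta-\theta'\|\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The work function $W_k(\theta)$ is the least cost of explaining the past by a parameter path ending at $\theta$. The leader is unique for almost every $v$ (Lemma~\ref{leaders}). The prediction is the mean of $A_k(V)$ after mass $\delta$ has been removed from each tail.

\begin{definition}[TPL]\label{tpl}
Enumerate the rational pairs $(\delta,\lambda)\in(0,1/2)\times(0,\infty)$. In epoch $j\ge0$, that is, for $2^j\le k<2^{j+1}$, TPL averages the outputs of Algorithm~\ref{alg} for the first $j+1$ pairs, each run on the whole history. The weight of a pair is proportional to $\exp(-2^{-j/2}H)$, where $H$ is its total loss so far in the epoch.
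\end{definition}

Thus TPL is not told $B,\Lambda,c,M,\xi,s$ or $\alpha$.

\subsection{Main Theorems}

The first theorem holds for each individual data sequence.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold. If $\lambda\ge\Gamma/(2\delta)$, then Algorithm~\ref{alg} satisfies, for every $T$,
\begin{equation}\label{finite}
(1-2\delta)\sum_{k=1}^T\ell_k(\hat y_{k+1})\le\sum_{k=1}^Th_k(\varphi_k^\top\theta_k)+\lambda P_T .
\end{equation}
With $r=\limsup_{T\to\infty}(1-\RA^\circ(T))$, TPL satisfies
\begin{equation}\label{oracle}
\limsup_{T\to\infty}\big(\RA^\circ(T)-\RA(T)\big)\le2\sqrt{r\kappa}+4\kappa .
\end{equation}
\end{theorem}

As in \cite{jin}, let $w_{k+1}=y_{k+1}-G_k(\varphi_k^\top\theta_k)$ and $\sigma_w^2=\limsup_k\E_kw_{k+1}^2$.

\begin{corollary}\label{cor}
Under Assumptions \ref{A1} and \ref{A2}, TPL with links $G_k$ satisfies, almost surely,
\begin{equation}\label{new}
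\liminf_{T\to\infty}\RA(T)\ \ge\ 1-\frac{\sigma_w}{c}-2\sqrt{\frac{\sigma_w\kappa}{c}}-4\kappa\ \ge\ 1-\frac{2\sigma_w+5\sqrt{2p+16}\,B\,\xi}{c}.
\end{equation}
\end{corollary}

\begin{remark}
The hypotheses of \eqref{old} imply those of \eqref{new}. They also require a known compact set containing every $\theta_k$, and a bound $G_k'\ge\underline g>0$ on an interval $[-C,C]$ containing every $\varphi_k^\top\theta_k$. Both enter the constant $\mathcal C$ in the proof of \eqref{old}, and neither is needed here.
\end{remark}

We next compare TPL with the best of all predictors.

\begin{theorem}\label{fast}
Let Assumptions \ref{A1}--\ref{A4} hold with deterministic constants. Every predictor for which $\hat y_{k+1}$ is $\mathcal F_k$-measurable, including one that knows $\theta_k$, has $\limsup_T(\RA(T)-\RA^*(T))\le0$ a.s. For TPL,
\begin{equation}\label{fastbound}
\limsup_{T\to\infty}\big(\RA^*(T)-\RA(T)\big)\le28\,s^{\frac1{2+\alpha}}\kappa^{\frac{1+\alpha}{2+\alpha}}+8\kappa\quad\text{a.s.}
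\end{equation}
\end{theorem}

\begin{corollary}\label{gauss}
Let Assumptions \ref{A1} and \ref{A2} hold with deterministic constants. Suppose that $\varepsilon_{k+1}\sim N(0,\sigma^2)$ given $\mathcal F_k$, with $0<\sigma\le c$ known. Let $\nu_k(x)$ be the median of the density proportional to
\[
z\mapsto\frac{\exp(-(z-x)^2/(2\sigma^2))}{S_k(z)} .
\]
Then $m_k=S_k\circ\nu_k$ is a link with $\Lambda=2$, and TPL satisfies
\begin{equation}\label{gaussbound}
\limsup_{T\to\infty}\big(\RA^*(T)-\RA(T)\big)\le45\,(\sigma/c)^{1/3}\kappa^{2/3}+8\kappa\quad\text{a.s.}
\end{equation}
\end{corollary}

\begin{remark}
The two models fitted in \cite{jin} have $(\sigma,c)=(3.42,6)$ and $(9.17,36)$, so both satisfy $\sigma\le c$. Our benchmark is stronger than the predictor $S_k(\varphi_k^\top\theta_k)$ called best in \cite{jin}, where the denominator $y_{k+1}$ is treated as a fixed weight. Expected relative error is minimized by a $1/y$-weighted median \cite{gneiting}, and in the Gaussian case $\nu_k(x)<x$.
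\end{remark}

\begin{remark}[Computation]\label{comp}
TPL stores the past and minimizes nonconvex functions, and we do not claim that it is efficient. The improvement from $\xi^{1/2}$ to $\xi$ can nevertheless be obtained by convex programming. We prove \eqref{finite} for every $(\Lambda/c)$-Lipschitz $h_k\ge\ell_k\circ m_k$. Under the hypotheses of \eqref{old}, take $m_k=G_k$, let $z_k$ minimize $|y_{k+1}-G_k(z)|$ over $[-C,C]$, and use
\[
h_k(z)=\frac{|z-z_k|+|y_{k+1}-G_k(z_k)|}{y_{k+1}} .
\]
Each leader then solves a convex program in $kp$ variables. Since $G_k(z_k)$ lies between $y_{k+1}$ and $G_k(\varphi_k^\top\theta_k)$, we have $h_k(\varphi_k^\top\theta_k)\le|w_{k+1}|/(\underline g\,c)$. Hence \eqref{new} holds with $\sigma_w/\underline g$ in place of $\sigma_w$. Estimating $F_k$ from $k$ fresh draws of $V$ changes the output of Algorithm~\ref{alg} by $O(k^{-1/2})$ in conditional mean absolute value. By Lemma~\ref{slln}, this does not affect the limits.
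\end{remark}

\section{Lower Bounds and Performance Comparison}\label{sec3}

We evaluate the guarantees first against all adaptive predictors and then against MLMS.

\subsection{Optimality of the Accuracy Bounds}

An \emph{adaptive predictor} is any function, possibly randomized, of the past sentences and of the past and current features and ranges. It may know how the model was constructed, but it does not see $\theta_k$.

\begin{theorem}\label{lower}
Let $p\ge1$ and $B,c,\xi>0$, and suppose that $\kappa_0:=\sqrt p\,B\xi/c\le1$.
\begin{enumerate}
\item[(i)] For every $s\in(0,1]$ and $\alpha\in[0,2]$, there is a model \eqref{model} satisfying Assumptions \ref{A1}--\ref{A4} with $m_k=S_k$ in which every adaptive predictor has
\begin{equation}\label{low}
\liminf_{T\to\infty}\big(\RA^*(T)-\RA(T)\big)\ge\frac1{2560}\max\Big\{s^{\frac1{2+\alpha}}\kappa_0^{\frac{1+\alpha}{2+\alpha}},\ \kappa_0\Big\}\quad\text{a.s.}
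\end{equation}
\item[(ii)] For every $\sigma\in(0,c]$, there is a model with i.i.d.\ $N(0,\sigma^2)$ noise satisfying Assumptions \ref{A1} and \ref{A2} in which every adaptive predictor obeys \eqref{low} with $s=\sigma/c$ and $\alpha=1$, and also
\begin{equation}\label{low2}
\limsup_{T\to\infty}\RA(T)\le1-\frac{\sigma_w}{20c}-\frac{\kappa_0}{2560}\quad\text{a.s.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\kappa\le\sqrt{18}\,\Lambda\kappa_0$, part (i) matches \eqref{fastbound} up to a universal factor. With $\alpha=0$ it matches \eqref{oracle}, because then $r\le s$ and $\RA^*(T)-\RA^\circ(T)\to0$. Part (ii) matches \eqref{new} and \eqref{gaussbound}. In part (i) the noise law may depend on the hidden parameter. In part (ii) it is known, and for $\xi<1$ all assumptions of \cite{jin} hold.
\end{remark}

\subsection{Comparison with Momentum LMS}

The MLMS recursion of \cite{jin} starts from zero and is
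\[
\bar\theta_{k+1}=\pi_{\mathcal D}\Big[\bar\theta_k+\frac{\mu\,G_k'(\varphi_k^\top\bar\theta_k)}{1+\|\varphi_k\|^2}\big(y_{k+1}-G_k(\varphi_k^\top\bar\theta_k)\big)\varphi_k+\beta_k(\bar\theta_k-\bar\theta_{k-1})\Big].
\]
Here $\pi_{\mathcal D}$ projects onto the parameter box, $\mu\in(0,1]$, and $\beta_k=k^{-\beta}$ with $\beta\in(0,1)$. The predictor analyzed in the proof of \eqref{old} is $G_k(\varphi_k^\top\bar\theta_k)$.

\begin{proposition}\label{mlms}
For all such $\mu,\beta$ and all $\xi\in(0,1/4]$, there is a model satisfying the hypotheses of \eqref{old}, with $p=2$, $B=c=1$, $\mathcal D=[-7,7]^2$, $\underline g=1$ and $\sigma_w=0$, in which MLMS has
\[
\limsup_{T\to\infty}\RA(T)\le1-\xi^{1/2}/23 .
\]
\end{proposition}

On the same data, \eqref{new} gives $\liminf_T\RA(T)\ge1-18\,\xi$ for TPL.

\section{Conclusion}\label{sec4}

For fixed feature and sentence scales, the optimal relative error in the saturated model is of order $\sigma_w+\sqrt p\,\xi$. Under Gaussian noise with $\sigma\le c$, the part of it caused by not knowing the parameters is of order $(p\sigma)^{1/3}\xi^{2/3}+\sqrt p\,\xi$. TPL attains both rates without knowing the drift. The results are theoretical, and we have not tested TPL on judicial data. Whether a recursion with fixed memory and cost per case can attain the same rates is left open here.

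\appendix

\section{Proof of Main Theorems}

For $a,a'\in[L_k,U_k]$ we shall repeatedly use
\begin{equation}\label{layer}
|a-a'|=\int\big|\1\{a>u\}-\1\{a'>u\}\big|\,du .
\end{equation}
Let $A_k^+(v)=m_k(\varphi_k^\top\hat\theta_{k+1}(v))$ be the value given to case $k$ by the updated leader. Define
\begin{align*}
e_k(u)&=\mathbb P_V\big(\1\{A_k(V)>u\}\ne\1\{y_{k+1}>u\}\big),\\
e_k^+(u)&=\mathbb P_V\big(\1\{A_k^+(V)>u\}\ne\1\{y_{k+1}>u\}\big).
\end{align*}
By \eqref{layer} and the symmetry $\psi(1-t)=1-\psi(t)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{levels}
\ell_k(\hat y_{k+1})\le\frac1{y_{k+1}}\int\psi(e_k(u))\,du,\qquad \E_V\ell_k(A_k^+(V))=\frac1{y_{k+1}}\int e_k^+(u)\,du .
\end{equation}
Indeed, $\hat y_{k+1}-y_{k+1}=\int(\psi(F_k(u))-\1\{y_{k+1}>u\})\,du$, and the integrand has modulus $\psi(e_k(u))$.

Two standard facts are needed. The first follows from the Azuma--Hoeffding inequality and the Borel--Cantelli lemma.

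\begin{lemma}\label{slln}
If the $X_k$ are uniformly bounded and $\mathcal F_{k+1}$-measurable, then $T^{-1}\sum_{k=1}^T(X_k-\E_kX_k)\to0$ a.s.
\end{lemma}

\begin{lemma}[{\cite[Theorem 2.2]{cbl}}]\label{ewa}
Suppose the losses are convex with values in $[0,K]$. Average $N$ predictors with weights proportional to $\exp(-\eta\cdot\text{past loss})$. After any number $n$ of rounds, the total loss of the average exceeds that of each predictor by at most $\eta^{-1}\ln N+n\eta K^2/8$.
\end{lemma}

With $K=M/c$, the excess in epoch $j$ of Definition~\ref{tpl} is at most $2^{j/2}(\ln(j+1)+K^2/8)$. Hence, if $\RA_{\delta,\lambda}$ denotes the accuracy of Algorithm~\ref{alg}, TPL satisfies
\begin{equation}\label{agg}
\RA(T)\ge\RA_{\delta,\lambda}(T)-o(1)\qquad\text{for every rational pair }(\delta,\lambda).
\end{equation}

\begin{lemma}\label{density}
For every $d\in\R^p$,
\[
\max\Big\{\tfrac12\|\rho(\cdot+d)-\rho\|_{L^1},\ \|\rho^{1/4}(\cdot+d)-\rho^{1/4}\|_{L^4}\Big\}\le\sqrt{(p+8)/2}\;\|d\| .
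\]
\end{lemma}

\begin{proof}
A radial, compactly supported Lipschitz function $f$ satisfies $\|f(\cdot+d)-f\|_{L^q}\le\|d\|\,\|\partial_1f\|_{L^q}$. This applies to $\rho$ and $\rho^{1/4}$. Let $X$ be uniform on the unit ball and put $D=(p+2)(p+4)(p+6)(p+8)$. Since $\|X\|^2\sim\mathrm{Beta}(p/2,1)$ is independent of the direction of $X$,
\[
\E(1-\|X\|^2)^4=\frac{384}D,\quad \E X_1^2(1-\|X\|^2)^2=\frac{8(p+8)}D,\quad \E X_1^4=\frac{3(p+6)(p+8)}D .
\]
Using the Cauchy--Schwarz inequality for the first bound, we get
\[
\|\partial_1\rho\|_{L^1}^2\le\int\frac{(\partial_1\rho)^2}{\rho}=\frac{64\cdot8(p+8)}{384}=\frac{4(p+8)}3,\qquad
\|\partial_1\rho^{1/4}\|_{L^4}^4=\frac{(p+6)(p+8)}8 .
\]
These give the two claimed bounds.
\end{proof}

The next two lemmas and the proof of \eqref{finite} use only that $h_k\ge\ell_k\circ m_k$ and that $h_k$ is $(\Lambda/c)$-Lipschitz.

\begin{lemma}\label{leaders}
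There is a set $\Omega$ of full measure in the open unit ball with the following property. For all $v\in\Omega$ and all $k$, the leader $\hat\theta_k(v)$ exists and is unique, and $\hat\theta_{k+1}(v)$ minimizes
\begin{equation}\label{onestep}
\theta\mapsto W_k(\theta)+h_k(\varphi_k^\top\theta)-\lambda v^\top\theta .
\end{equation}
Moreover,
\begin{equation}\label{btl}
\sum_{k=1}^T\E_V\ell_k(A_k^+(V))\le\sum_{k=1}^Th_k(\varphi_k^\top\theta_k)+\lambda P_T .
\end{equation}
\end{lemma}

\begin{proof}
By induction, $W_k$ is $\lambda$-Lipschitz and $W_k(\theta)\ge\lambda\|\theta\|$. So for $\|v\|<1$ the minimum
\[
\Psi_k(v)=\min_\theta\{W_k(\theta)-\lambda v^\top\theta\}
\]
is attained, as is the minimum of \eqref{onestep}. The latter equals $\Psi_{k+1}(v)$, because
$\min_\theta\{\|\theta-\theta'\|-v^\top\theta\}=-v^\top\theta'$.

Each $\Psi_k$ is concave and finite on the open ball, hence differentiable almost everywhere. Let $\Omega$ be the set where all of them are differentiable. If $\theta$ is a minimizer defining $\Psi_k(v)$, then $-\lambda\theta$ is a supergradient of $\Psi_k$ at $v$. On $\Omega$ the minimizer therefore equals $-\nabla\Psi_k(v)/\lambda$, which also shows that it is measurable. For the same reason, every minimizer of \eqref{onestep} equals $-\nabla\Psi_{k+1}(v)/\lambda=\hat\theta_{k+1}(v)$.

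Evaluating \eqref{onestep} at this point gives
\[
\Psi_{k+1}(v)-\Psi_k(v)\ge h_k(\varphi_k^\top\hat\theta_{k+1}(v))\ge\ell_k(A_k^+(v)).
\]
We have $\Psi_1=0$. Inserting the path $\theta_1,\dots,\theta_T$ into the recursion for $W_k$ gives
\[
\Psi_{T+1}(v)\le\sum_{k=1}^Th_k(\varphi_k^\top\theta_k)+\lambda P_T-\lambda v^\top\theta_T .
\]
Sum the increments and use $\E_VV=0$.
\end{proof}

\begin{lemma}\label{stable}
If $\lambda\ge\Gamma/(2\delta)$, then at every level $u$,
\[
e_k^+\ge e_k-\delta,\qquad (e_k^+)^{1/4}\ge e_k^{1/4}-\delta,\qquad (1-e_k^+)^{1/4}\le(1-e_k)^{1/4}+\delta .
\]
\end{lemma}

\begin{proof}
Put $d=\Lambda\varphi_k/(c\lambda)$, so that $\sqrt{(p+8)/2}\,\|d\|\le\Gamma/(2\lambda)\le\delta$. We claim that
\begin{equation}\label{sandwich}
A_k^+(v+d)\ge A_k(v),\qquad A_k^+(v-d)\le A_k(v),
\end{equation}
each inequality holding when its two arguments lie in $\Omega$.

For the first, let $\theta=\hat\theta_k(v)$ and $\theta^+=\hat\theta_{k+1}(v+d)$. The function $f(z)=h_k(z)-\Lambda z/c$ is nonincreasing. Since $\theta^+$ minimizes \eqref{onestep} at $v+d$,
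\[
W_k(\theta^+)-\lambda v^\top\theta^++f(\varphi_k^\top\theta^+)\le W_k(\theta)-\lambda v^\top\theta+f(\varphi_k^\top\theta).
\]
If $\varphi_k^\top\theta^+<\varphi_k^\top\theta$, then $f(\varphi_k^\top\theta^+)\ge f(\varphi_k^\top\theta)$. So $\theta^+$ would be a second minimizer defining $\Psi_k(v)$, which is impossible. Thus $\varphi_k^\top\theta^+\ge\varphi_k^\top\theta$, and the first inequality follows because $m_k$ is nondecreasing. The second follows in the same way from the nondecreasing function $h_k(z)+\Lambda z/c$.

If $y_{k+1}\le u$, let $E=\{v\in\Omega:A_k(v)>u\}$ and $d'=d$. Otherwise let $E=\{v\in\Omega:A_k(v)\le u\}$ and $d'=-d$. In both cases $e_k(u)=\int_E\rho$. By \eqref{sandwich}, $A_k^+$ is on the wrong side of $u$ throughout $(E+d')\cap\Omega$. Since $\rho=0$ almost everywhere outside $\Omega$,
\[
e_k^+(u)\ge\int_E\rho(v+d')\,dv,\qquad 1-e_k^+(u)\le\int_{\R^p\setminus E}\rho(v+d')\,dv .
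\]
The first assertion follows from the total variation bound in Lemma~\ref{density}. The other two follow from its $L^4$ bound and the triangle inequality in $L^4(E)$ and $L^4(\R^p\setminus E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma~\ref{stable}, $(1-2\delta)\psi(e_k)\le(e_k-\delta)_+\le e_k^+$. So \eqref{levels} gives
\[
(1-2\delta)\ell_k(\hat y_{k+1})\le\E_V\ell_k(A_k^+(V)),
\]
and \eqref{btl} yields \eqref{finite}.

Divide \eqref{finite} by $(1-2\delta)T$ and use \eqref{agg}. For every rational pair with $\lambda\ge\Gamma/(2\delta)$, TPL satisfies
\[
\limsup_{T\to\infty}(\RA^\circ(T)-\RA(T))\le\frac{2\delta r+\lambda\xi}{1-2\delta}.
\]
By continuity we may take any $2\delta=\tau\in(0,1)$ and $\lambda=\Gamma/\tau$. The right side becomes
\[
\frac\kappa\tau+\frac{r+\kappa}{1-\tau}-r .
\]
Its infimum over $\tau$ is $(\sqrt\kappa+\sqrt{r+\kappa})^2-r\le2\sqrt{r\kappa}+4\kappa$.
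\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The function $G_k$ is an average of translates of $S_k$, so it is a link with $\Lambda=1$. Lemma~\ref{slln} and $\E_k|w_{k+1}|\le(\E_kw_{k+1}^2)^{1/2}$ give $r\le\sigma_w/c$ a.s. Apply \eqref{oracle}, and then $2\sqrt{\sigma_w\kappa/c}\le\sigma_w/c+\kappa$.
\end{proof}

The fast rates need one elementary inequality.

\begin{lemma}\label{elem}
Let $\pi,\gamma\in[0,1]$ and $\delta>0$. Put $\underline\pi=(\pi^{1/4}-\delta)_+^4$ and $\overline\pi=\min\{1,\pi^{1/4}+\delta\}^4$. Then
\[
\overline\pi-(1+\gamma)\underline\pi\le8\delta\min\{1,(7\delta/\gamma)^3\},
\]
where the minimum is $1$ if $\gamma=0$.
\end{lemma}

\begin{proof}
The fourth roots of $\underline\pi$ and $\overline\pi$ lie in $[0,1]$ and differ by at most $2\delta$. Hence $\overline\pi-\underline\pi\le8\delta$. For $\gamma>0$ put $\eta=1-\gamma/5$. Then $\eta^{-3}\le1+\gamma$, since the left side is convex in $\gamma$ and the inequality holds at $0$ and $1$. Convexity of $x^4$ gives
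\[
\overline\pi\le(\underline\pi^{1/4}+2\delta)^4\le\frac{\underline\pi}{\eta^3}+\frac{(2\delta)^4}{(1-\eta)^3}\le(1+\gamma)\underline\pi+\frac{2000\,\delta^4}{\gamma^3}.
\]
Finally, $2000\le8\cdot7^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
For every $\mathcal F_k$-measurable prediction, Lemma~\ref{slln} gives
\begin{equation}\label{gap}
\RA^*(T)-\RA(T)=\frac1T\sum_{k=1}^T\big(R_k(\hat y_{k+1})-R_k^*\big)+o(1)\quad\text{a.s.}
\end{equation}
This proves the first assertion.

By \eqref{layer},
\begin{equation}\label{risk}
R_k(a)=\int\big(J_k^-(u)\1\{a>u\}+J_k^+(u)\1\{a\le u\}\big)\,du .
\end{equation}
The difference $J_k^+-J_k^-$ is nonincreasing, so a single $a$ minimizes the integrand at almost every level. Hence $R_k^*=\int b_k\,du$, and every minimizer makes the integrand equal to $b_k$ almost everywhere.

Let $a_k^*=m_k(\varphi_k^\top\theta_k)$, and let $H_u$ be the event that $\1\{y_{k+1}>u\}=\1\{a_k^*>u\}$. As $a_k^*$ is a minimizer, for almost every $u$,
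\[
\E_k[\1_{H_u}/y_{k+1}]=b_k+g_k,\qquad \E_k[\1_{H_u^c}/y_{k+1}]=b_k .
\]
Consider Algorithm~\ref{alg} with $\delta\le1/4$ and $\lambda\ge\Gamma/(2\delta)$. The quantity $\pi(u)=|F_k(u)-\1\{a_k^*>u\}|$ is $\mathcal F_k$-measurable. We have $e_k=\pi$ on $H_u$ and $e_k=1-\pi$ on $H_u^c$. Thus \eqref{levels} gives
\begin{equation}\label{excess}
R_k(\hat y_{k+1})-R_k^*\le\int g_k\psi(\pi)\,du\le2\int g_k(\pi-\delta)_+\,du .
\end{equation}

Now let
\[
X_k=\E_V\ell_k(A_k^+(V))-\ell_k(a_k^*)=\frac1{y_{k+1}}\int\big(e_k^+(u)-\1_{H_u^c}\big)\,du .
\]
By Lemma~\ref{stable}, $e_k^+\ge\max\{(\pi-\delta)_+,\underline\pi\}$ on $H_u$, and $e_k^+-1\ge-\overline\pi$ on $H_u^c$. Split $b_k+g_k$ into $g_k/2$ and $b_k+g_k/2$, and note that $g_k/2\ge\gamma_kb_k$. This gives
\begin{equation}\label{drift}
\E_kX_k\ge\frac12\int g_k(\pi-\delta)_+\,du-\int b_k\big(\overline\pi-(1+\gamma_k)\underline\pi\big)\,du .
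\end{equation}
Put $\tau=7\delta$. By Assumption~\ref{A4} and $\alpha\le2$,
\[
\int b_k\min\{1,(\tau/\gamma_k)^3\}\,du=\int_\tau^\infty\frac{3\tau^3}{t^4}\int b_k\1\{\gamma_k\le t\}\,du\,dt\le\frac{3s\tau^\alpha}{3-\alpha}\le3s\tau^\alpha .
\]
Combining this with \eqref{excess}, \eqref{drift} and Lemma~\ref{elem}, we obtain
\[
R_k(\hat y_{k+1})-R_k^*\le4\,\E_kX_k+96\,\delta s\tau^\alpha\le4\,\E_kX_k+14\,s\tau^{1+\alpha}.
\]

The $X_k$ are bounded by $M/c$, and $\sum_{k\le T}X_k\le\lambda P_T$ by \eqref{btl}. So Lemma~\ref{slln}, \eqref{gap} and \eqref{agg} bound the left side of \eqref{fastbound} by $4\lambda\xi+14s\tau^{1+\alpha}$. This holds almost surely for all admissible rational pairs at once. By continuity, the left side is at most
\[
14\kappa/\tau+14\,s\tau^{1+\alpha}\qquad\text{for every }\tau\in(0,7/4].
\]
If $\kappa=0$, let $\tau\to0$. Otherwise take $\tau=\min\{7/4,(\kappa/s)^{1/(2+\alpha)}\}$.
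\end{proof}

For Gaussian noise we fix $k$ and drop it from the notation.

\begin{lemma}\label{glemma}
Let $y=S(x+\varepsilon)$ with $\varepsilon\sim N(0,\sigma^2)$ and $0<\sigma\le L$. Then $S(\nu(x))$ minimizes $R$, and
\[
x-\sigma\le\nu(x)<x,\qquad |\nu'(x)-1|\le\frac\sigma L,\qquad \gamma(u)\ge\frac14\min\Big\{1,\frac{|u-\nu(x)|}\sigma\Big\}.
\]
\end{lemma}

\begin{proof}
Let $q_x(t)\propto\exp(-t^2/2)/S(x+\sigma t)$ have distribution function $Q_x$ and median $\chi=\chi(x)$. Then $\nu(x)=x+\sigma\chi$. For $u\in[L,U)$,
\[
\frac{J^-(u)}{J^-(u)+J^+(u)}=Q_x\Big(\frac{u-x}\sigma\Big).
\]
So $S(\nu(x))$ minimizes \eqref{risk}, and $\gamma(u)=|2Q_x((u-x)/\sigma)-1|$.

Since $\sigma\le L$, we have $-t-1\le(\log q_x)'(t)\le-t$ almost everywhere. Thus $q_x$ lies between $N(-1,1)$ and $N(0,1)$ in likelihood ratio order, and $\chi\in[-1,0]$. Moreover $\chi<0$, because $1/S$ is nonincreasing and not constant.

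Integrating the bounds on $(\log q_x)'$ shows that, for $t\ge0$,
\[
q_x(\chi\pm t)\le q_x(\chi)\exp(t/2-t^2/2),
\]
with the plus sign if $\chi\ge-1/2$ and the minus sign otherwise. Each side of the median has mass $1/2$. With $\Phi$ the standard normal distribution function,
\[
\int_0^\infty\exp(t/2-t^2/2)\,dt=\exp(1/8)\sqrt{2\pi}\,\Phi(1/2)<2 .
\]
Hence $q_x(\chi)\ge1/4$.

The same bounds give $q_x(\chi\pm t)\ge\frac14\exp(-t-t^2/2)$ for both signs. With $t_0=\min\{1,|u-\nu(x)|/\sigma\}$, Jensen's inequality yields
\[
\gamma(u)\ge\frac12\int_0^{t_0}\exp(-t-t^2/2)\,dt\ge\frac{t_0}2\exp(-2/3)\ge\frac{t_0}4 .
\]

Finally, $Q_x(t)$ is continuously differentiable in $(x,t)$ by dominated convergence. For $Z\sim q_x$,
\[
\partial_xQ_x(t)=-\operatorname{Cov}\big(\1\{Z\le t\},(\log S)'(x+\sigma Z)\big).
\]
The two variables take values in $[0,1]$ and $[0,1/L]$, so the covariance has modulus at most $1/(4L)$. Implicit differentiation of $Q_x(\chi(x))=1/2$ gives $|\chi'|\le1/L$.
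\end{proof}

\begin{proof}[Proof of Corollary \ref{gauss}]
By Lemma~\ref{glemma}, $0\le\nu_k'\le2$ and $m_k(\varphi_k^\top\theta_k)$ minimizes $R_k$. For $t<1/4$, the set $\{\gamma_k\le t\}$ has length at most $8\sigma t$, and $b_k\le1/(2c)$. For $t\ge1/4$,
\[
\int b_k\,du\le R_k(S_k(\varphi_k^\top\theta_k))\le\sigma/c\le4\sigma t/c .
\]
So Assumption~\ref{A4} holds with $\alpha=1$ and $s=4\sigma/c$. Apply Theorem~\ref{fast} and $28\cdot4^{1/3}<45$.
\end{proof}

\section{Proof of the Lower Bounds}

\subsection{Construction}

Fix $L_k=2c$ and $U_k=5c$. Choose an integer $n\ge1$ and a number $\Delta$ with
\begin{equation}\label{budget}
0<\Delta\le c\min\{1,n\kappa_0\}.
\end{equation}
Put $x^0=3c$ and $x^1=3c+\Delta$, and let $Q^0,Q^1$ be laws on $[2c,5c]$.

The regressors cycle through the $p$ coordinate vectors, scaled to length $B$. Time is divided into blocks of length $np$. At the start of each block, the coordinates of $\theta_k$ are drawn independently and uniformly from $\{x^0/B,x^1/B\}$, and they stay fixed during the block. When $\varphi_k^\top\theta_k=x^i$, the sentence is a fresh draw from $Q^i$. The filtration records the parameters up to time $k$, the past data and the predictor's random seed.

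The parameter moves by at most $\sqrt p\,\Delta/B$ between blocks. Its average drift is therefore at most $\Delta/(Bn\sqrt p)\le\xi$, and Assumptions \ref{A1} and \ref{A2} hold. Let $D^i(a)$ be the expected relative error of $a$ under $Q^i$, minus its minimum over $a$.

\begin{lemma}\label{twopoint}
Suppose that $D^0(a)+D^1(a)\ge\omega$ on $[2c,5c]$, and that either $n=1$ or $(n-1)\mathrm{KL}(Q^0\|Q^1)\le1/2$. Then every adaptive predictor has $\liminf_T(\RA^*(T)-\RA(T))\ge\omega/4$ a.s.
\end{lemma}

\begin{proof}
Condition on all earlier blocks and on the random seed. At time $k$, the predictor has seen at most $n-1$ draws that depend on the current coordinate of $\theta_k$. Everything else it has seen is independent of that coordinate and those draws. By Pinsker's inequality, the two possible laws of the draws are within $1/2$ in total variation, so their minimum has mass at least $1/2$. The conditional mean of $R_k(\hat y_{k+1})-R_k^*$ is therefore at least $\frac12\cdot\frac12\,\omega$. Apply Lemma~\ref{slln} to the block sums, with the filtration of completed blocks, and use \eqref{gap}.
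\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\emph{Part (i).} For $\gamma\in(0,1]$, let $Q^i$ put masses proportional to $(1+\gamma)x^i$ and $(1-\gamma)x^{1-i}$ at $x^i$ and $x^{1-i}$. Set $\varepsilon_{k+1}=y_{k+1}-\varphi_k^\top\theta_k$, so that \eqref{model} holds. On $[x^0,x^1)$ we have $\gamma_k=\gamma$ and $g_k\ge\gamma/(4c)$, and elsewhere $b_k=0$. Under $Q^i$ the risk is minimized by $x^i=S_k(x^i)$.

At each level in $[x^0,x^1)$, a prediction is on the wrong side for exactly one $i$. By \eqref{risk} we may thus take $\omega=\gamma\Delta/(4c)$.

If $\kappa_0\ge s$, choose $\gamma=1$, $n=1$ and $\Delta=c\kappa_0$. Then $b_k\equiv0$, so Assumption~\ref{A4} holds, and $\omega=\kappa_0/4$.

If $\kappa_0<s$, choose
\[
\tau=(\kappa_0/s)^{1/(2+\alpha)},\qquad\gamma=\tau/4,\qquad\Delta=cs\gamma^\alpha,\qquad n=\lceil\tau^{-2}\rceil .
\]
Then $n\kappa_0\ge s\tau^\alpha$, so \eqref{budget} holds. The integral in Assumption~\ref{A4} is zero for $t<\gamma$ and at most $\Delta/c\le st^\alpha$ for $t\ge\gamma$.

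The log-odds of $Q^0$ and $Q^1$ differ by $2\log\frac{1+\gamma}{1-\gamma}\le2\tau$. The Bernoulli log-partition function has second derivative at most $1/4$, so $\mathrm{KL}(Q^0\|Q^1)\le(2\tau)^2/8=\tau^2/2$. Finally,
\[
\omega=\frac{s\gamma^{1+\alpha}}4\ge\frac{s\tau^{1+\alpha}}{256}=\frac1{256}\,s^{\frac1{2+\alpha}}\kappa_0^{\frac{1+\alpha}{2+\alpha}} .
\]
In each case $\omega$ is at least $1/256$ times the maximum in \eqref{low}, and Lemma~\ref{twopoint} applies.

\medskip\noindent\emph{Part (ii).} Use i.i.d.\ $N(0,\sigma^2)$ noise, so that $Q^i$ is the law of $S_k(x^i+\varepsilon)$. By data processing, $\mathrm{KL}(Q^0\|Q^1)\le\Delta^2/(2\sigma^2)$.

By Lemma~\ref{glemma} with $L=2c$, the optimal predictions $\nu(x^0)$ and $\nu(x^1)$ lie in $[2c,4c]$ and differ by at least $\Delta/2$. Any $a$ is therefore at distance at least $\Delta/4$ from one of them. By \eqref{risk}, $D^i(a)$ is the integral of $g_k\ge\gamma_k/(5c)$ over the interval between $a$ and $\nu(x^i)$. Hence
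\[
D^0(a)+D^1(a)\ge\frac1{20c}\int_0^{\Delta/4}\min\{1,t/\sigma\}\,dt\ge\frac{\Delta}{640c}\min\{1,\Delta/\sigma\}=:\omega .
\]
If $c\kappa_0\ge\sigma$, take $n=1$ and $\Delta=c\kappa_0$, which gives $\omega=\kappa_0/640$. Otherwise take $\Delta=(\sigma^2c\kappa_0)^{1/3}\le\sigma$ and $n=\lceil\sigma^2/\Delta^2\rceil$, which gives $\omega=(\sigma/c)^{1/3}\kappa_0^{2/3}/640$. Both choices satisfy \eqref{budget} and the hypothesis of Lemma~\ref{twopoint}, so \eqref{low} follows.

For \eqref{low2}, note that $x^i\in[3c,4c]$ is the ordinary median of $Q^i$. Therefore
\[
R_k^*\ge\frac{\E|S_k(x^i+\varepsilon)-x^i|}{5c}\ge\frac{\sigma\,\mathbb P(|\varepsilon|\ge\sigma)}{5c}\ge\frac\sigma{20c}.
\]
Also $\sigma_w\le\sigma$, because $S_k$ is $1$-Lipschitz. Together with \eqref{low}, this proves \eqref{low2}. \qed

\subsection{Proof of Proposition \ref{mlms}}

Take $L_k=1$, $U_k=23$ and $\varepsilon_{k+1}=12+\zeta_{k+1}$, where the $\zeta_{k+1}$ are independent and uniform on $[-2^{-k},2^{-k}]$. Then $G_k$ is differentiable, and $G_k(x)=x+12$ for $|x|\le10$. Since $7\sqrt2<10$, we may take $C=10$ and $\underline g=1$. Also $\sigma_w=0$.

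Identify $\R^2$ with $\mathbb C$. Put $a=\mu/2$, $t=\xi^{1/2}\le1/2$, and
\[
z'=1-at^2+\mathrm i\,at\sqrt{1-t^2},\qquad z=z'/|z'| .
\]
We have $|z'|^2=1-(2a-a^2)t^2\le1$. Hence
\[
|z-z'|=1-|z'|\le at^2\le\xi,\qquad |1-z|\ge\operatorname{Im}z'\ge at\sqrt3/2 .
\]
Choose $k_0\ge1$ with $\beta_{k_0}\le1/2$. For $k<k_0$ let $\varphi_k=\theta_k=0$, so that the estimate stays at zero. For $k\ge k_0$ let
\[
\varphi_k=z^k\big(t-\mathrm i\sqrt{1-t^2}\big),\qquad\theta_k=\bar\theta_k+z^k .
\]
These sequences are adapted, and $\varphi_k^\top(\theta_k-\bar\theta_k)=t$. As long as neither projection nor saturation acts,
\begin{equation}\label{incr}
\bar\theta_{k+1}-\bar\theta_k=f_k+\beta_k(\bar\theta_k-\bar\theta_{k-1}),\qquad f_k=a(t+\zeta_{k+1})\varphi_k .
\end{equation}

The partial sums of the $f_k$ have modulus at most $2at/|1-z|+1/2<3$. Solving \eqref{incr} gives
\[
\bar\theta_{n+1}=\sum_{l\ge0}\ \sum_{j=k_0}^{n-l}\beta_{j+1}\cdots\beta_{j+l}\,f_j .
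\]
For each $l$, the coefficients are nonincreasing in $j$ and lie in $[0,2^{-l}]$. Abel summation therefore gives $|\bar\theta_{n+1}|\le6$, and so $|\theta_{n+1}|\le7$. By induction, $\theta_k\in\mathcal D$ for all $k$, and neither projection nor saturation ever acts.

Since $\beta_k\to0$ and $\zeta_k\to0$, \eqref{incr} gives
\[
\theta_{k+1}-\theta_k=z^{k+1}-z^k+at\varphi_k+o(1)=z^k(z-z')+o(1).
\]
Thus $\limsup_k\|\theta_{k+1}-\theta_k\|\le\xi$. This implies the drift condition of \cite{jin}, which bounds the average drift over all long windows. The prediction error is $t+\zeta_{k+1}\to\xi^{1/2}$, and $y_{k+1}\le23$. The proposition follows. \qed

\end{document}
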